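\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bo}{\mathbf{0}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Wr}{\mathcal{W}_{r_a}}
\newcommand{\card}{\operatorname{card}}
\newcommand{\Search}{\mathsf{Search}}
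\newcommand{\Extend}{\mathsf{Extend}}
\newcommand{\Visit}{\mathsf{Visit}}
\newcommand{\Test}{\mathsf{Test}}

\title{Hybrid Feedback for Non-Convex Obstacle Avoidance under Bounded Sensor Noise: Clearance versus Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study navigation in an unknown environment in $\mathbb{R}^n$, $n\geq2$, whose obstacles form an arbitrary closed set. Obstacles are sensed with an adversarial error of at most $\eta$, and the position with an error of at most $\delta$. We assume that a path of length at most $L$ leads to the target with a clearance $\Delta$ beyond the safety distance, and that the sensing radius covers this clearance. If $\Delta>2k\eta$ for an integer $k\geq1$ and $\delta$ is below an explicit bound, we give a hybrid feedback which, started from its initial logic state, is safe, jumps finitely many times, and stabilizes the target up to the position error. With the other parameters fixed, it uses $O(L^{1/k}(\log L)^{1-1/k})$ bits of memory and at most quasi-polynomial search time. Conversely, if $\Delta<2(k+1)\eta$ and $\delta>0$, every finite-state hybrid controller for this task needs memory of that order. This holds even in the plane, and even if the robot sees all nearby obstacles up to a Hausdorff error $\eta$.
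\end{abstract}

\section{Introduction}
A mobile robot in an unknown environment has to reach its target without collision, relying on local and imperfect measurements. Artificial potential fields \cite{khatib} give a simple feedback for this task, but can trap the robot at local minima. Navigation functions \cite{koditschek} remove these minima in suitable known environments, although topological obstructions limit them to almost global convergence.

Hybrid feedback overcomes these obstructions. In \cite{berkane}, global stabilization was obtained among sufficiently separated ellipsoids, and in \cite{sawantN} among unknown, separated convex obstacles in $\mathbb{R}^n$. In \cite{zhang}, unicycles were steered among disjoint disks, with practical stability under sufficiently small perception errors.

The closest work to ours is that of Sawant, Polushin and Tayebi \cite{source}, who treat non-convex obstacles. They reshape the obstacles by a morphological closing and follow the resulting boundaries, storing one hit point. Their main result \cite[Theorem 1]{source} gives safety, asymptotic stability and finitely many jumps in the reshaped free space. It is restricted to the plane and to a connected free space, and it needs a regularity condition that makes closest points unique \cite[Assumption 2]{source}. It concerns exact measurements and gives no noise level that is tolerated uniformly over environments.

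Exact sensing also underlies the classical search methods. The planar bug algorithms of \cite{lumelsky,gabriely} store a few points. In \cite{kramer}, arbitrary obstacles in $\mathbb{R}^n$ were handled under a clearance assumption, by a depth-first search that stores a map of lattice cells. Logarithmic memory suffices to search planar grid mazes \cite{blum} and to decide connectivity in undirected graphs \cite{reingold}. Connectivity under random query errors has been studied in terms of the number of queries \cite{gu}, and memory lower bounds are known for abstract partially observable systems \cite{chatterjee}. We know of no earlier result that relates a bounded sensor error to the memory needed for navigation.

Bounded errors cause a specific difficulty. A gap that looks wide enough on the way into a dead end may look too narrow on the way out. The robot can either remember the gap or accept narrower gaps while it retreats. In the second case it may enter another dead end, where the same problem arises with less clearance to spare. We quantify this exchange between memory and clearance. Let $\eta$ and $\delta$ bound the obstacle and position errors, and let a path of length at most $L$ and clearance $\Delta$ lead to the target (Assumption \ref{as:path}). Our contributions are the following.
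\begin{enumerate}
\item \textit{Arbitrary obstacles and an explicit noise margin:} if $\Delta\geq2k\eta+8(2k+3)\sqrt n\,\delta$ for an integer $k\geq1$, we obtain safety, finitely many jumps and asymptotic stability up to the position error (Theorem \ref{th:main}). The dimension is arbitrary, the obstacles need no regularity, and the margin does not depend on $L$.
\item \textit{Optimal memory:} if $k<\Delta/(2\eta)<k+1$ and $\delta>0$ satisfies the above inequality, the least memory of a finite-state hybrid controller for the task is
\[
\Theta\big(L^{1/k}(\log L)^{1-1/k}\big)\ \text{bits},
\]
and our controller attains it (Corollary \ref{cor:law}). The lower bound measures obstacle errors in the Hausdorff distance.
\item \textit{Minimal sensing:} the controller reads only its position and its distance to the nearest obstacle, and does not know $L$. With exact measurements, a variant needs no prescribed clearance and reaches the target from its whole component of the open free space (Proposition \ref{prop:exact}).
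\end{enumerate}
All guarantees concern a controller started from its initial logic state. Our bound on the travelled distance is $2^{O(\log^2L)}$ for fixed parameters, and we do not claim that the paths are short.

Section \ref{sec:prelim} fixes the notation and Section \ref{sec:problem} states the problem. Section \ref{sec:search} develops a lattice search, which Section \ref{sec:control} turns into a hybrid feedback. Section \ref{sec:stability} gives the stability results and Section \ref{sec:memory} the lower bound. Section \ref{sec:conclusion} concludes, and the Appendix contains the proofs.

\section{Notations and Preliminaries}\label{sec:prelim}
\subsection{Notations}
We write $\|\cdot\|$ and $\|\cdot\|_\infty$ for the Euclidean and maximum norms, and $\cB_r(\bx)$ for a closed Euclidean ball. The distance from a point to a set is $d(\bx,\mathcal A)$, with $d(\bx,\emptyset)=\infty$, and $d_H$ is the Hausdorff distance. Logarithms written $\log$ are binary, and $[w]=\{1,\dots,w\}$. The \textit{density} of a subset $S$ of a finite set $X$ is $\card(S)/\card(X)$. The letter $C$ denotes absolute constants.

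\subsection{Lattice walks}
Two points of $h\mathbb{Z}^n$ are \textit{neighbours} if their distance in the maximum norm is at most $h$. A \textit{walk with $N$ steps} is a sequence of $N+1$ lattice points in which consecutive points are neighbours. Every point is its own neighbour, so a walk can be padded to any larger number of steps.

\subsection{Hybrid system framework}
We use the hybrid time domains and hybrid arcs of \cite{goebel}. Noise signals are functions of ordinary time. For a given noise, a solution satisfies the flow conditions at almost every time of each flow interval and the jump conditions at each jump. Every solution extends to a maximal one. A solution with an unbounded domain is called complete. The position never jumps, so we write it as $\bx(t)$.

\section{Problem Formulation}\label{sec:problem}
Let $n\geq2$. The obstacles form an unknown nonempty closed set $\cO\subset\mathbb{R}^n$. The center of the robot obeys $\dot\bx=\bu$ and starts at $\bx_0$, and the target is the origin. As in \cite{source}, $r_a>0$ is the radius of the robot plus a safety distance. A motion is \textit{safe} if it stays in
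\[
\Wr=\{\bx\in\mathbb{R}^n\mid d(\bx,\cO)\geq r_a\}.
\]
Fix a clearance $\Delta>0$ and a sensing radius $R_s\geq r_a+\Delta$.

\begin{assumption}\label{as:path}
A path of length at most $L$ joins $\bx_0$ to $\bo$, and each of its points is at distance at least $r_a+\Delta$ from $\cO$.
\end{assumption}

The robot measures a position and a local picture of the obstacles:
\begin{equation}\label{eq:meas}
\by=\bx+\be(t),\qquad \cZ=(\hat\cO(t)-\bx)\cap\cB_{R_s}(\bo).
\end{equation}
Given $\delta>0$ and $\eta\geq0$, the noise $(\be,\hat\cO)$ is \textit{admissible} if $\be$ is measurable, each $\hat\cO(t)$ is closed, and
\[
\|\be(t)\|\leq\delta,\qquad d_H(\hat\cO(t),\cO)\leq\eta\qquad\text{for all }t.
\]
The picture determines the reading $\rho=\min\{d(\bo,\cZ),R_s\}-r_a$, which satisfies
\begin{equation}\label{eq:rho}
|\rho-c(\bx)|\leq\eta,\qquad c(\bx):=\min\{d(\bx,\cO),R_s\}-r_a .
\end{equation}
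The function $c$ is $1$-Lipschitz, and $\Wr=\{c\geq0\}$. Our controller uses only $\by$ and $\rho$, so it works with any sensor that satisfies \eqref{eq:rho}. The lower bound allows the use of all of $\cZ$, including its occluded parts.

A \textit{hybrid controller} consists of a set $\cQ$ of logic states, an initial state $q_0$, and arbitrary data $(\mathcal F,\mathbf U,\mathcal J,\mathbf G)$. The closed loop is
\begin{equation}\label{eq:loop}
\begin{cases}
\dot\bx\in\mathbf U(\by,\cZ,q),\quad \dot q=0,&(\by,\cZ,q)\in\mathcal F,\\
\bx^+=\bx,\quad q^+\in\mathbf G(\by,\cZ,q),&(\by,\cZ,q)\in\mathcal J.
\end{cases}
\end{equation}
All solutions start at $(\bx_0,q_0)$. The \textit{memory} of the controller is $\log\card(\cQ)$ bits.

A controller \textit{solves the task} $\mathsf P(L)$ if, for every $(\cO,\bx_0)$ satisfying Assumption \ref{as:path} and every admissible noise, every maximal solution is safe and enters $\cB_\Delta(\bo)$. We denote by $M(L)$ the least memory of such a controller. The lower bound uses only this weak requirement, while our controller also stabilizes the target.

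\section{Search with Checkpoints}\label{sec:search}
Let $k\geq1$ be an integer such that
\begin{equation}\label{eq:margin}
\Delta\geq2k\eta+8(2k+3)\sqrt n\,\delta .
\end{equation}
As in \cite{kramer}, we search a lattice over regions of growing size. We use $h\mathbb{Z}^n$ with $h=8\delta$, so neighbours are at distance at most $\lambda:=\sqrt n\,h$. Define the decreasing thresholds
\begin{equation}\label{eq:theta}
\theta_l=\Delta-\lambda-2l(\eta+\lambda),\qquad l=0,\dots,k .
\end{equation}
Condition \eqref{eq:margin} says that $\theta_k\geq2\lambda$. A lattice point $\bz$ is \textit{$l$-clear} if $c(\bz)\geq\theta_l$, and a walk is $l$-clear if all its points are.

The search keeps a current lattice point $\bz$ and uses two operations. The operation $\Visit(\bv)$ sets $\bz\leftarrow\bv$ and moves the robot close to $\bv$. The operation $\Test_l$, $0\leq l<k$, examines the reading at the end of a visit. We call the tests \textit{reliable} if
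\begin{equation}\label{eq:reliable}
\bz\text{ is $l$-clear}\ \Rightarrow\ \Test_l\text{ passes}\ \Rightarrow\ \bz\text{ is $(l+1)$-clear}.
\end{equation}
Reliable tests may give different answers on different visits to the same point.

The search runs in trials $p=1,2,\dots$. In trial $p$ we set
\begin{equation}\label{eq:trial}
\begin{gathered}
s_1=p+\lceil\log p\rceil,\qquad s_2=\dots=s_k=p,\\
N_0=1,\qquad N_i=2^{s_i}N_{i-1}.
\end{gathered}
\end{equation}
Thus $p2^{kp}\leq N_k\leq2^{2kp}$.

The procedure $\Search_i(l,\bv)$ of Algorithm \ref{alg:search} looks for a walk to $\bv$ with $N_i$ steps. It stores one checkpoint for every $N_{i-1}$ steps. To retreat to a checkpoint, it searches for it again with the next lower threshold. For $i=1$, consecutive checkpoints are neighbours, and the retreat needs no test. The enumeration of midpoints is Savitch's recursion \cite{savitch}, and the nested checkpoints resemble those of Bennett \cite{bennett}. The graded thresholds are what make a physical retreat possible when the answers are inconsistent.

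\begin{algorithm}[t]
\caption{Search with checkpoints.}\label{alg:search}
\textbf{Procedure} $\Search_0(l,\bv)$
\begin{algorithmic}[1]
\STATE \textbf{if} $\bv$ is not a neighbour of $\bz$, \textbf{fail}.
\STATE $\bb\leftarrow\bz$; $\Visit(\bv)$.
\STATE \textbf{if} $\Test_l$ passes, \textbf{succeed}.
\STATE $\Visit(\bb)$; \textbf{fail}.
\end{algorithmic}
\smallskip
\textbf{Procedure} $\Search_i(l,\bv)$, $i\geq1$
\begin{algorithmic}[1]
\STATE Create an empty stack $\cT_i$ and call $\Extend_i(l,\bv,s_i)$.
\STATE Delete $\cT_i$ and return the outcome of that call.
\end{algorithmic}
\smallskip
\textbf{Procedure} $\Extend_i(l,\bv,s)$
\begin{algorithmic}[1]
\STATE $\bb\leftarrow\bz$.
\IF{$s=0$}
\STATE \textbf{if} $\Search_{i-1}(l,\bv)$ fails, \textbf{fail}.
\STATE Push $\bb$ on $\cT_i$; \textbf{succeed}.
\ENDIF
\FOR{each $\bw\in h\mathbb{Z}^n$ with $\|\bw-\bb\|_\infty\leq2^{s-1}N_{i-1}h$, in lexicographic order}
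\IF{$\Extend_i(l,\bw,s-1)$ succeeds}
\STATE \textbf{if} $\Extend_i(l,\bv,s-1)$ succeeds, \textbf{succeed}.
\FOR{$2^{s-1}$ repetitions}
\STATE Pop $\bg$ from $\cT_i$.
\STATE \textbf{if} $i=1$, $\Visit(\bg)$; \textbf{else} $\Search_{i-1}(l+1,\bg)$.
\ENDFOR
\ENDIF
\ENDFOR
\STATE \textbf{fail}.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:search}
Let the tests be reliable and $l+\max\{i,1\}\leq k$. A call of $\Search_i(l,\bv)$ from an $(l+1)$-clear point $\bb$ terminates and has the following properties.
\begin{enumerate}
\item On failure, $\bz=\bb$. On success, $\bz=\bv$, and an $(l+1)$-clear walk with $N_i$ steps joins $\bb$ to $\bv$.
\item It succeeds if an $l$-clear walk with $N_i$ steps joins $\bb$ to $\bv$.
\item Each visit moves between two neighbours, at least one of which is $k$-clear.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix \ref{app:search}.
\end{proof}

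\begin{lemma}\label{lem:cost}
Let the tests be reliable. In trial $p$, a call of $\Search_k(0,\bo)$ from a $1$-clear point $\bz_0$ makes at most $2^{Cnk^2p^2}$ visits. If $\|\bz_0\|_\infty\leq p2^{kp}h$, then every configuration of this call, and of the same call in earlier trials, can be encoded with $Cnk^2p2^p$ bits.
\end{lemma}
\begin{proof}
See Appendix \ref{app:cost}.
\end{proof}

\section{Hybrid Control for Obstacle Avoidance}\label{sec:control}
\subsection{Hybrid control design}
The logic of the controller is the following program.
\begin{enumerate}
\item[S1.] Perform the \textit{initial test} $\rho\geq\Delta-\eta-\lambda$. If it fails, enter the \textit{rest} mode.
\item[S2.] Set $\bz$ to a lattice point $\bz_0$ nearest to $\by$. If $\bz_0=\bo$, enter the \textit{move-to-target} mode.
\item[S3.] For $p=1,2,\dots$, call $\Search_k(0,\bo)$ with the parameters \eqref{eq:trial}. At the first success, enter the \textit{move-to-target} mode.
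\end{enumerate}
The countable set $\cQ$ consists of $q_0$, the \textit{rest} state, the \textit{move-to-target} state, and the configurations in which the program waits for a visit to end. These configurations form the \textit{obstacle-avoidance} mode. With a gain $\kappa>0$, the input is
\begin{equation}\label{eq:u}
\bu=\begin{cases}
-\kappa(\by-\bz)&\text{in the \textit{obstacle-avoidance} mode},\\
-\kappa\by&\text{in the \textit{move-to-target} mode},\\
\bo&\text{in the \textit{rest} mode}.
\end{cases}
\end{equation}

\subsection{Flow and jump sets}
The state $q_0$ allows only jumps. The \textit{rest} and \textit{move-to-target} modes allow only flow. In the \textit{obstacle-avoidance} mode, the flow and jump conditions are, respectively,
\begin{equation}\label{eq:sets}
\|\by-\bz\|\geq3\delta\qquad\text{and}\qquad\|\by-\bz\|\leq6\delta .
\end{equation}
Their overlap ensures that solutions exist for every admissible noise.

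\subsection{Update law}
At a jump, the program runs until it calls the next $\Visit$ or enters one of the two final modes. This takes finitely many instructions, because each trial is finite and contains a visit. The operation $\Test_l$ is the comparison
\begin{equation}\label{eq:test}
\rho\geq\theta_l-\eta-\lambda .
\end{equation}
We allow both outcomes when equality holds in \eqref{eq:test} or in S1, and every nearest point in S2. The update law then has a closed graph in $(\by,\rho,q)$.

\section{Stability Analysis}\label{sec:stability}
We first establish safety, which does not require a path to the target.

\begin{lemma}\label{lem:safe}
Let \eqref{eq:margin} hold and $\bx_0\in\Wr$. For every admissible noise, the tests are reliable, and every maximal solution is complete and safe. Each visit lasts at most $\kappa^{-1}\ln(16\sqrt n)$, and $\|\bu\|\leq3\kappa\lambda$.
\end{lemma}
\begin{proof}
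See Appendix \ref{app:safe}.
\end{proof}

\begin{theorem}\label{th:main}
Let $\cO\subset\mathbb{R}^n$ be nonempty and closed, let $R_s\geq r_a+\Delta$, and let \eqref{eq:margin} hold. Consider the controller of Section \ref{sec:control}, any admissible noise, and any maximal solution from $(\bx_0,q_0)$ with $\bx_0\in\Wr$.
\begin{itemize}
\item[i)] The solution is complete and stays in $\Wr$.
\item[ii)] If $d(\bo,\cO)\geq r_a+\Delta$ and $\|\bx_0\|<3\delta$, then, with $T=0$ and for all $t\geq T$,
\begin{equation}\label{eq:iss}
\|\bx(t)\|\leq e^{-\kappa(t-T)}\|\bx(T)\|+\sup_{\tau\geq T}\|\be(\tau)\| .
\end{equation}
\end{itemize}
Suppose also that Assumption \ref{as:path} holds, and let $p$ be the least positive integer with $p2^{kp}\geq L/h+2$.
\begin{itemize}
\item[iii)] There are at most $2^{Cnk^2p^2}$ jumps. The last one occurs at a time $T\leq\kappa^{-1}2^{Cnk^2p^2}$, and \eqref{eq:iss} holds for $t\geq T$.
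\item[iv)] The logic state stays in a set of at most $2^{Cnk^2p2^p}$ states that does not depend on $\cO$, $\bx_0$ or the noise.
\end{itemize}
In particular, for fixed $n$, $k$ and $\delta$, there are $2^{O(\log^2L)}$ jumps, and $M(L)=O(L^{1/k}(\log L)^{1-1/k})$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

If $\be\equiv\bo$, then ii) and iii) give asymptotic stability of the target itself, however the obstacle errors vary. For example, if $\eta<\Delta/4$ and $\delta$ is small enough, then $O(\sqrt{L\log L})$ bits suffice in every fixed dimension.

To compare with \cite[Theorem 1]{source} in its own setting, we now take exact measurements and remove the prescribed clearance.

\begin{proposition}\label{prop:exact}
Let $R_s>r_a$, $\be\equiv\bo$ and $\hat\cO\equiv\cO$. There is a hybrid controller with countable $\cQ$, using only $\by$ and $\rho$, with the following property. For every nonempty closed $\cO$ with $d(\bo,\cO)>r_a$, the target is stable. From every $\bx_0$ in the component of $\{c>0\}$ that contains $\bo$, all maximal solutions are safe, jump finitely many times and converge to $\bo$.
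\end{proposition}
\begin{proof}
See Appendix \ref{app:exact}.
\end{proof}

\begin{remark}
Under \cite[Assumption 1]{source}, this component is the whole interior of $\Wr$, including the part removed by reshaping. Neither planarity nor \cite[Assumption 2]{source} is needed. Starting points on $\partial\Wr$ are excluded, as in the sensor-based implementation in \cite{source}. Those admitted by \cite[Theorem 1]{source} have a unique nearest obstacle point, by \cite[Lemma 3]{source}. A robot that sees $\cZ$ can include them by first moving a short distance directly away from that point.
\end{remark}

\section{Memory Requirements}\label{sec:memory}
Each additional threshold costs a clearance of about $2\eta$. The next theorem shows that no controller can use the clearance more efficiently.

\begin{theorem}\label{th:lower}
Fix $n\geq2$, positive $r_a,\Delta,\eta,\delta$, and a finite $R_s\geq r_a+\Delta$.
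\begin{itemize}
\item[i)] If $\Delta<2\eta$, no hybrid controller solves $\mathsf P(L)$ for large $L$.
\item[ii)] If $\Delta<2(k+1)\eta$ for an integer $k\geq1$, then
\[
M(L)=\Omega\big(L^{1/k}(\log L)^{1-1/k}\big)\quad\text{as }L\to\infty .
\]
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix \ref{app:lower}.
\end{proof}

The proof leads the robot through so many forks that it forgets one of its choices. On the way back, the noise makes the correct branch look like a narrower one, and the argument repeats inside the narrower branch. The position error may be arbitrarily small. Its only role is to prevent the robot from storing information in the digits of its position.

Theorems \ref{th:main} and \ref{th:lower} together give the following.

\begin{corollary}\label{cor:law}
Let $2k\eta<\Delta<2(k+1)\eta$ for an integer $k\geq1$, and let $\delta>0$ satisfy \eqref{eq:margin}. With all parameters except $L$ fixed,
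\[
M(L)=\Theta\big(L^{1/k}(\log L)^{1-1/k}\big).
\]
\end{corollary}

\begin{remark}
A fixed number of hit points, each stored with $O(\log L)$ bits, cannot solve $\mathsf P(L)$ for large $L$ at any fixed positive $\eta$ and $\delta$. Polylogarithmic memory does suffice if the errors decrease slowly with $L$. Fix $n$ and $\Delta$, and take $\eta=\Delta/(4k)$ and $\delta=\Delta/(16(2k+3)\sqrt n)$. The least $k$ with $2^k\geq L/h+2$ is $\Theta(\log L)$, and it gives $p=1$ in Theorem \ref{th:main}. Hence $O(\log^2L)$ bits tolerate errors of order $1/\log L$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
Under a clearance assumption, we extended the guarantees of \cite{source} to arbitrary closed obstacles in $\mathbb{R}^n$ and to bounded adversarial measurement errors, with convergence up to the position error. The controller has the optimal order of memory when $\Delta/(2\eta)$ is a non-integer greater than one and the position error bound is positive and satisfies \eqref{eq:margin}. At integer ratios our two bounds do not match. It also remains open whether the same memory can be combined with a travelled distance polynomial in $L$.

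\appendices

\section{Proof of Lemma \ref{lem:search}}\label{app:search}
We use induction on $i$. For $i=0$, properties 1) and 2) follow from \eqref{eq:reliable}. Property 3) holds because each visit starts or ends at $\bb$, and $l+1\leq k$.

Let $i\geq1$. We show by induction on $s$ that $\Extend_i(l,\bv,s)$, called from an $(l+1)$-clear point $\bb$, terminates, satisfies 3), and has the following properties.
\begin{itemize}
\item[(a)] On failure, $\bz$ and $\cT_i$ are restored. On success, $\bz=\bv$, and $\cT_i$ has gained $2^s$ points $\bg_0=\bb,\bg_1,\dots,\bg_{2^s-1}$. With $\bg_{2^s}=\bv$, consecutive points are joined by $(l+1)$-clear walks with $N_{i-1}$ steps.
\item[(b)] It succeeds if an $l$-clear walk with $2^sN_{i-1}$ steps joins $\bb$ to $\bv$.
\end{itemize}
The case $s=s_i$ gives the lemma. The case $s=0$ follows from the lemma for $\Search_{i-1}(l,\cdot)$.

Let $s\geq1$, and consider an iteration of the outer loop that starts with $\bz=\bb$ and the original stack. If the first recursive call fails, nothing changes. If both calls succeed, their checkpoints together give (a).

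Otherwise $\bz=\bw$, and the top $2^{s-1}$ entries of $\cT_i$ are the checkpoints from $\bb$ to $\bw$. Consider one step of the retreat. An $(l+1)$-clear walk with $N_{i-1}$ steps joins the current point to the popped point $\bg$. If $i=1$, these points are $k$-clear neighbours, so the visit satisfies 3). If $i\geq2$, then $(l+1)+(i-1)\leq k$ and the current point is $(l+2)$-clear. The lemma therefore applies to $\Search_{i-1}(l+1,\bg)$. This call satisfies 3), succeeds by 2), and does not touch $\cT_i$. After $2^{s-1}$ steps, $\bz$ and $\cT_i$ are restored. This proves termination, (a) and 3).

For (b), note that the midpoint of the given walk occurs in the loop, unless the call has already succeeded. In that iteration both recursive calls succeed by induction.

\section{Proof of Lemma \ref{lem:cost}}\label{app:cost}
\textbf{Visits.} Each outer loop has at most $Y=(2N_k)^n$ iterations. Let $V_i$ bound the number of visits of $\Search_i$, with $V_0=2$. The largest number $E_s$ of visits of $\Extend_i(\cdot,\cdot,s)$ satisfies
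\[
E_0\leq V_{i-1},\qquad E_s\leq Y(2E_{s-1}+2^{s-1}V_{i-1}).
\]
By induction, $E_s\leq(3Y)^sV_{i-1}$. We may thus take $V_k=2(3Y)^{\log N_k}$, and $\log N_k\leq2kp$ gives the first claim.

\textbf{Memory.} All distances here are in the maximum norm. When $\Extend_i(\cdot,\cdot,s)$ is entered, $\cT_i$ has at most $2^{s_i}-2^s$ entries. By (a), the checkpoints and midpoints of a call of $\Search_i$ are therefore within $N_ih$ of its starting point. So are the starting points of its calls of $\Search_{i-1}$. Since $N_i\geq2N_{i-1}$, induction shows that every point stored during the call, except its argument $\bv$, is within $2N_ih$ of its starting point. In trials $1,\dots,p$, all stored points thus have norm at most $3\cdot2^{2kp}h$, and each takes $O(nkp)$ bits.

At most one call of $\Search_i$ is active for each $i$. Hence there are $O(kp)$ active procedure calls, each holding a bounded number of points and counters. They take $O(nk^2p^2)$ bits. The stacks $\cT_2,\dots,\cT_k$ hold at most $2^p$ points each and take $O(nk^2p2^p)$ bits in total. The stack $\cT_1$ holds at most $2p2^p$ points, and consecutive entries are neighbours. We store its first entry and the successive differences, at $2n$ bits per difference. The sum is $O(nk^2p2^p)$.

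\section{Proof of Lemma \ref{lem:safe}}\label{app:safe}
\textbf{Reliability.} When a visit ends, \eqref{eq:sets} gives $\|\bx-\bz\|\leq7\delta<\lambda$. By \eqref{eq:rho}, $|\rho-c(\bz)|<\eta+\lambda$. If $\bz$ is $l$-clear, then \eqref{eq:test} holds strictly. If \eqref{eq:test} holds, then $c(\bz)>\theta_l-2(\eta+\lambda)=\theta_{l+1}$.

\textbf{Safety.} If the initial test fails, the robot does not move. If it passes, then $c(\bx_0)\geq\Delta-2\eta-\lambda$. Since $\|\bx_0-\bz_0\|\leq\lambda/2+\delta<\lambda$, the point $\bz_0$ is $1$-clear. By Lemma \ref{lem:search}, a failed trial ends at $\bz_0$, so that lemma applies to every trial.

Consider a visit from $\bz'$ to $\bz$ that begins at time $t_0$. Then $\|\bx(t_0)-\bz'\|<\lambda$. Integrating $\dot\bx=-\kappa(\bx-\bz+\be)$ gives
\begin{equation}\label{eq:convex}
\bx(t)=e^{-\kappa(t-t_0)}\bx(t_0)+(1-e^{-\kappa(t-t_0)})\,\bar\bz(t)
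\end{equation}
with $\bar\bz(t)\in\cB_\delta(\bz)$. Both $\bx(t_0)$ and $\cB_\delta(\bz)$ lie in the convex set $\cB_{2\lambda}(\bz)\cap\cB_{2\lambda}(\bz')$, and hence so does $\bx(t)$. One of $\bz,\bz'$ is $k$-clear, so $c(\bx(t))\geq\theta_k-2\lambda\geq0$.

When the \textit{move-to-target} mode begins, the origin is $1$-clear and $\|\bx\|<\lambda$. By \eqref{eq:convex} with $\bz=\bo$, the robot stays in $\cB_\lambda(\bo)\subset\Wr$. In all modes, $\|\bu\|\leq\kappa(2\lambda+\delta)\leq3\kappa\lambda$.

\textbf{Duration and completeness.} Flow during a visit requires $\|\bx-\bz\|\geq2\delta$, while \eqref{eq:convex} gives $\|\bx-\bz\|\leq2\lambda e^{-\kappa(t-t_0)}+\delta$. Thus $\kappa(t-t_0)\leq\ln(2\lambda/\delta)=\ln(16\sqrt n)$.

Since the input is bounded, a solution with a bounded domain has a limit at its final time. It can be continued from there. Indeed, during a visit, a jump is possible if $\|\bx-\bz\|\leq5\delta$, and otherwise flow is possible for a positive time. The other logic states always allow a jump or always allow flow. Maximal solutions are therefore complete.

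\section{Proof of Theorem \ref{th:main}}\label{app:main}
\textbf{Safety and stability.} Part i) is contained in Lemma \ref{lem:safe}. Under the hypotheses of ii), $c(\bx_0)>\Delta-\lambda$, so the initial test holds strictly. Also $\|\by(0)\|<4\delta=h/2$, so $\bz_0=\bo$. The first jump leads to the \textit{move-to-target} mode, where $\dot\bx=-\kappa(\bx+\be)$ gives \eqref{eq:iss}.

\textbf{Attractivity.} Under Assumption \ref{as:path}, $c\geq\Delta$ along the path, and the initial test passes. Divide the path into at most $\lceil L/h\rceil$ arcs of length at most $h$. Round the coordinates of their endpoints by $\xi\mapsto h\lfloor\xi/h+1/2\rfloor$. This moves each point by at most $\lambda/2$ and gives a walk that ends at $\bo$.

The first point of this walk is within $h+\delta<2h$ of $\bz_0$ in the maximum norm, so the two are neighbours. Moreover, $c(\bz_0)\geq\Delta-\lambda=\theta_0$. Hence a $0$-clear walk with at most $L/h+2$ steps joins $\bz_0$ to $\bo$. By Lemma \ref{lem:search}, every trial with
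\begin{equation}\label{eq:success}
N_k\geq L/h+2
\end{equation}
succeeds. The \textit{move-to-target} mode thus begins no later than at the end of trial $p$. Summing the bound of Lemma \ref{lem:cost} over the trials, and using the duration bound of Lemma \ref{lem:safe}, proves iii).

\textbf{Memory.} The same walk shows that $\|\bz_0\|_\infty\leq p2^{kp}h$, so Lemma \ref{lem:cost} gives iv). Keep only the states in iv) and the \textit{rest} state, and redirect all other transitions to the \textit{rest} state. This does not affect the solutions under Assumption \ref{as:path}. Since $\delta<\Delta$, the resulting finite controller solves $\mathsf P(L)$.

Finally, fix $n,k,\delta$ and let $L\to\infty$. Then $p=\Theta(\log L)$ and $(p-1)2^{k(p-1)}<L/h+2$. Therefore $p2^p=O(L^{1/k}(\log L)^{1-1/k})$.

\section{Proof of Proposition \ref{prop:exact}}\label{app:exact}
The controller runs stages $\nu=1,2,\dots$. Stage $\nu$ uses the design of Section \ref{sec:control} with
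\[
k=1,\quad\eta=0,\quad\delta_\nu=2^{-\nu}\delta_0,\quad\Delta_\nu=5\lambda_\nu ,
\]
where $\lambda_\nu=8\sqrt n\,\delta_\nu$, and $\delta_0>0$ is chosen so that $r_a+\Delta_1\leq R_s$. Condition \eqref{eq:margin} holds. The stage executes S1 and S2 at the current position, followed by the single trial $p=2\nu$. If the initial test or the trial fails, the next stage begins with a new jump. By Lemma \ref{lem:search} and Appendix \ref{app:safe}, each stage is safe and has finitely many jumps.

Let $\bx_0$ lie in the component of $\{c>0\}$ that contains $\bo$. The initial test reads $c(\bx)\geq4\lambda_\nu$. It first passes at some stage $\nu_0$, and the robot has not moved before that stage. A failed stage $\nu$ displaces the robot by at most $\lambda_\nu/2+6\delta_\nu\leq3\lambda_\nu/2$. Hence all stages start in the ball $\cB_{3\lambda_{\nu_0}}(\bx_0)$, on which $c\geq\lambda_{\nu_0}$.

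The component is open and connected, so it contains a polygonal path from $\bx_0$ to $\bo$. Consequently there are $\Delta_*>0$ and $L_*<\infty$ such that every point of the ball is joined to $\bo$ by a path of length at most $L_*$ on which $c\geq\Delta_*$. For large $\nu$ we have $\Delta_\nu\leq\Delta_*$ and $N_1\geq4^\nu\geq L_*/(8\delta_\nu)+2$. By \eqref{eq:success}, some stage enters the \textit{move-to-target} mode, and $\bx\to\bo$.

For stability, choose $\nu_*$ with $4\lambda_{\nu_*}<c(\bo)/2$. If $\|\bx_0\|<\min\{4\delta_{\nu_*},c(\bo)/2\}$, then $\nu_0\leq\nu_*$, and stage $\nu_0$ selects $\bz_0=\bo$. Thus $\bx(t)=e^{-\kappa t}\bx_0$.

\section{Proof of Theorem \ref{th:lower}}\label{app:lower}
Parallel corridors with blocked ends were used in \cite{kramer} to bound path lengths from below. We nest them in the manner of the diamond graphs of \cite{imase}. The counting argument is inspired by the lower bound of Grigni and Sipser for the fork game \cite{grigni}.

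We treat both parts together, taking $k=0$ in part i). Fix a controller that solves $\mathsf P(L)$, with finite $\cQ$ if $k\geq1$. Put $a=r_a+\Delta$, and choose $\eta'<\eta$ such that
\begin{equation}\label{eq:etap}
\Delta<2(k+1)\eta'<a .
\end{equation}
Let $\delta'=\min\{\delta,\eta-\eta',r_a\}$ and $\Lambda=2R_s+6a$.

\subsection{Mazes}
Let $\Gamma$ be a finite connected subgraph of the square grid of spacing $\Lambda$ in the plane of the first two coordinates. The points $\bo$ and $\bx_0$ will be distinct vertices. The \textit{room} of a vertex $\bv$ is $\bv+[-a,a]^n$, and the \textit{corridor} of an edge $f$ is $f+[-a,a]^n$.

A \textit{maze} $\omega$ assigns an opening $\omega(f)\in[0,a]$ to each edge. Consider the cross-section of the corridor of $f$ through the midpoint of $f$. The \textit{door} of $f$ consists of the points of this cross-section whose lateral offset from $f$, in the grid plane, has absolute value at least $\omega(f)$. The closed set $\cO_\omega$ is the union of all doors and the complement of $\Gamma+(-a,a)^n$. We use three facts.
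\begin{itemize}
\item[F1.] $d_H(\cO_\omega,\cO_{\omega'})\leq\max_f|\omega(f)-\omega'(f)|$, since door points need only be moved laterally.
\item[F2.] Two corridors meet only in the room of a common vertex. A safe motion cannot meet the middle cross-section of $f$ if $\omega(f)<r_a$.
\item[F3.] From the corridor of $f$, every other door is at distance at least $\Lambda/2-2a>R_s$. The exact picture there thus depends on the maze only through $\omega(f)$.
\end{itemize}

A vertex $\bv$ is \textit{attained} in $\omega$ if, for some admissible noise, there is a solution in $\cO_\omega$ with a compact domain that avoids $\cB_\Delta(\bo)$, has no jump at its final time, and ends within $\delta'$ of the room of $\bv$. Such a solution remains a solution if the noise is changed from its final time onwards.

Partition the $\delta'$-neighbourhood of each room into $K_0$ cells of diameter at most $\delta'$, where $K_0$ depends only on $n$, $a$ and $\delta'$. The \textit{signature} of an attaining solution consists of its final logic state and its final cell.

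\begin{lemma}\label{lem:confusion}
Let the mazes $\omega_1,\omega_2$ both satisfy Assumption \ref{as:path}. Let $A$ and $D$ be disjoint sets of vertices, neither containing $\bo$, and let $E_A$ be the set of edges with an endpoint in $A$. Suppose that
\begin{enumerate}
\item $|\omega_1-\omega_2|\leq2\eta'$ on $E_A$;
\item every edge from $A$ to a vertex outside $A\cup D$ has opening $0$ in both mazes.
\end{enumerate}
If a vertex of $A$ is attained in both mazes with the same signature, then some vertex of $D$ is attained in both mazes.
\end{lemma}
\begin{proof}
Let the two solutions end at times $t_1,t_2$ and positions $\bx_1,\bx_2$. For $j=1,2$, let $\bar\omega_j$ equal $(\omega_1+\omega_2)/2$ on $E_A$ and $\omega_j$ elsewhere.

In the first maze, use $\be=\bo$ and $\hat\cO=\cO_{\bar\omega_1}$ from time $t_1$ on. This noise is admissible by F1. Extend the first solution to a maximal one. It is safe, and it enters $\cB_\Delta(\bo)$, hence the room of $\bo$, after time $t_1$. By F2 and hypothesis 2), the first room outside $A$ that it enters after $t_1$ belongs to a vertex $\bv\in D$. Stop the solution at this entrance, which ends a flow interval of positive length. The added piece $(\bx(\cdot),q(\cdot))$ stays in the corridors of $E_A$ and outside the room of $\bo$. Thus $\bv$ is attained in $\omega_1$.

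In the second maze, use $\be=\bx_1-\bx_2$ and $\hat\cO=\cO_{\bar\omega_2}-\be$ from time $t_2$ on. This noise is admissible, because $\|\be\|\leq\delta'$ and $\eta'+\delta'\leq\eta$. Append the piece $(\bx(\cdot)-\be,q(\cdot))$, shifted in time, to the second solution. Along it the measured position is $\bx$, and the picture is
\[
(\cO_{\bar\omega_2}-\bx)\cap\cB_{R_s}(\bo)=(\cO_{\bar\omega_1}-\bx)\cap\cB_{R_s}(\bo),
\]
by F3. The measurements, logic states and velocities agree with those in the first maze, so the result solves \eqref{eq:loop}. It ends within $\delta'$ of the room of $\bv$. It avoids $\cB_\Delta(\bo)$, since $\|\bx-\be\|>a-\delta'\geq\Delta$.
\end{proof}

\subsection{A recursive family of mazes}
Take integers $w_1,\dots,w_k\geq2$ and $B_1,\dots,B_k\geq1$, to be chosen later. Set $w_{k+1}=2$, $B_{k+1}=1$, and $P_i=w_1\cdots w_i$, with $P_0=1$. We build networks $\Gamma_i$ that occupy $P_i$ grid rows. Each has an \textit{entrance} at its bottom left corner and an \textit{end} at its bottom right corner.

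The network $\Gamma_0$ is a single horizontal edge, called a \textit{neck}.

A \textit{block of order $i$}, $1\leq i\leq k+1$, is built as follows. Stack $w_i$ left--right mirror images of $\Gamma_{i-1}$, called its \textit{lanes}. Add a vertical path through all $P_i$ rows one column to their left, called the \textit{front}, and another one column to their right, called the \textit{back}. Join the entrance of each lane to the back by an edge. Join its end to the front by an edge, called the \textit{gate} of the lane.

For $1\leq i\leq k$, the network $\Gamma_i$ consists of $B_i$ blocks of order $i$, placed from left to right. Edges in the bottom row join the back of each block to the front of the next, and the back of the last block to a new vertex, the end. The entrance is the bottom of the first front. In every copy of $\Gamma_i$, blocks are numbered from the entrance to the end.

The graph $\Gamma$ is one block of order $k+1$. The target is at the bottom of its front, and $\bx_0$ is at the bottom of its back. Each copy of $\Gamma_i$ lies in $k+1-i$ nested lanes, counting itself.

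A \textit{label} of a block selects one of its lanes and gives a label to every lane. Formally, the sets $X_i$ of labels of $\Gamma_i$ and $Y_i$ of labels of a block of order $i$ are
\[
X_0=\{*\},\qquad Y_i=[w_i]\times X_{i-1}^{w_i},\qquad X_i=Y_i^{B_i}.
\]
A label of $\Gamma$ defines a maze as follows.
\begin{itemize}
\item The gate of each unselected lane has opening $0$.
\item A neck that lies in exactly $\mu$ unselected lanes has opening $a-2\mu\eta'$, which is positive by \eqref{eq:etap}.
\item Every other edge has opening $a$.
\end{itemize}
The path that uses only selected lanes keeps a distance of at least $a$ from the obstacles. Its length is at most $\Lambda\ell_{k+1}$, where
\begin{equation}\label{eq:length}
\ell_0=1,\qquad\ell_i=B_i(\ell_{i-1}+2P_i+1).
\end{equation}

For $k\geq1$, let $K\geq K_0\card(\cQ)$, so that each vertex has at most $K$ signatures. We require that
\begin{equation}\label{eq:blocks}
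(2w_i/3)^{B_i}\geq2w_{i+1}^2K,\qquad i=1,\dots,k .
\end{equation}
We will show that $L<\Lambda\ell_{k+1}$. Suppose otherwise. Then every maze of the family satisfies Assumption \ref{as:path}.

\subsection{Descent to an unsafe neck}
For a copy $H$ of $\Gamma_i$, define $S(H)\subset X_i$ as follows. A label belongs to $S(H)$ if, in some maze of the family, $H$ carries this label, all lanes containing $H$ are unselected, and the end of $H$ is attained.

\textbf{Claim:} For each $i=k,k-1,\dots,0$, there is a copy $H$ of $\Gamma_i$ such that $S(H)$ has density at least $1/(2w_{i+1}^2)$.

\textbf{The case $i=k$.} Let $H_1,H_2$ be the two lanes of $\Gamma$. Given $\alpha\in X_k^2$, consider the mazes with labels $(1,\alpha)$ and $(2,\alpha)$. Let $D$ consist of the ends of the two lanes, and let $A$ consist of their other vertices and the back of $\Gamma$. Corresponding necks differ by $2\eta'$, and all other edges of $E_A$ have equal openings. The trivial solution attains $\bx_0\in A$ in both mazes.

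By Lemma \ref{lem:confusion}, the end of some $H_\nu$ is attained in both mazes. This lane is unselected in one of them, so $\alpha_\nu\in S(H_\nu)$. Since $\alpha$ was arbitrary, the densities of $S(H_1)$ and $S(H_2)$ sum to at least $1$.

\textbf{From $i$ to $i-1$.} Let $H$ satisfy the claim for some $i\geq1$, and write $w=w_i$ and $B=B_i$. For each element of $S(H)$, fix a maze and an attaining solution as in the definition. Let $S_*\subset S(H)$ consist of the labels with the most frequent signature. By \eqref{eq:blocks}, its density in $Y_i^B$ is at least $(3/(2w))^B$.

There are an index $\beta$ and fixed labels of the blocks $\beta+1,\dots,B$ with the following property: the set $Y_*\subset Y_i$ of labels of block $\beta$ that occur together with them in $S_*$ has density at least $3/(2w)$. Otherwise, choosing the entries of an element of $S_*$ from last to first would leave fewer than $3\card(Y_i)/(2w)$ options at each step. This would contradict the density of $S_*$.

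Call $\alpha\in X_{i-1}^w$ \textit{ambiguous} if $(\sigma,\alpha)\in Y_*$ for at least two values of $\sigma\in[w]$. The remaining $\alpha$ contribute at most $1/w$ to the density of $Y_*$. Hence the ambiguous $\alpha$ have density at least $1/(2w)$.

Fix an ambiguous $\alpha$ and two such values $\sigma_1\neq\sigma_2$. They come from two elements of $S_*$, and hence from two mazes in which the end of $H$ is attained with the same signature. Let $H_1,\dots,H_w$ be the lanes of block $\beta$, and let $D$ be the set of their ends. Let $A$ consist of their other vertices, the back of block $\beta$, all later blocks of $H$, and the end of $H$.

The only edge from $A$ to a vertex outside $A\cup D$ is the gate of $H$, which has opening $0$ in both mazes. The later blocks have identical openings, because their labels agree and all lanes containing $H$ are unselected in both mazes. The lanes of block $\beta$ carry the same labels $\alpha$. Their internal gates therefore agree, and their necks differ by at most $2\eta'$. The gates of $H_1,\dots,H_w$ themselves are not in $E_A$. Thus Lemma \ref{lem:confusion} applies, however the two mazes differ elsewhere.

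The end of some $H_\nu$ is then attained in both mazes. Since $\sigma_1\neq\sigma_2$, this lane is unselected in at least one of them, so $\alpha_\nu\in S(H_\nu)$. This holds for every ambiguous $\alpha$, with $\nu$ depending on $\alpha$. The densities of $S(H_1),\dots,S(H_w)$ thus sum to at least $1/(2w)$, and one of them is at least $1/(2w^2)$. The claim follows.

For $i=0$, the claim gives a maze and a neck that lies in $k+1$ unselected lanes and whose end is attained. This vertex has two edges. One is a gate with opening $0$. The other is the neck, whose opening is $a-2(k+1)\eta'<r_a$ by \eqref{eq:etap}. By F2, the attaining solution is not safe, which is a contradiction. Hence
\begin{equation}\label{eq:Lbound}
L<\Lambda\ell_{k+1}.
\end{equation}

\subsection{Choice of the parameters}
For $k=0$, the size of $\cQ$ was not used, and \eqref{eq:Lbound} reads $L<6\Lambda$. This proves i).

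For $k\geq1$, put $m=\max\{3^k,\log(K_0\card(\cQ))\}$ and $K=2^m$. Choose $w_1=2$ and $w_2=\dots=w_k=\lceil m^{1/k}\rceil\geq3$, and take the least $B_i$ that satisfy \eqref{eq:blocks}. For $2\leq i\leq k$ we have $\log(2w_i/3)\geq(\log m)/(2k)$. With constants depending only on $k$, it follows that
\[
B_1=O(m),\qquad B_i=O(m/\log m)\quad(2\leq i\leq k).
\]
Also $P_1=2$ and $P_i=O(m)$ for all $i$. Now \eqref{eq:length} gives $\ell_1=6B_1=O(m)$ and $\ell_{k+1}=O(m^k/(\log m)^{k-1})$. By \eqref{eq:Lbound},
\[
m^k\geq c_0L(\log m)^{k-1},
\]
where $c_0>0$ is independent of $L$ and of the controller. In particular $m^k\geq c_0L$, so $\log m\geq(\log L)/(2k)$ for large $L$. Substituting this bound gives $m=\Omega(L^{1/k}(\log L)^{1-1/k})$. Since $m\leq\log\card(\cQ)+\log K_0+3^k$, part ii) follows.

\end{document}
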